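# Critical Queue Size and Arrival–Failure Duality in the M/D/1 Sharing Queue with Poisson Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jelenković and Skiani showed that a processor sharing (PS) queue whose jobs restart after every failure is unstable at any load, and observed that it appears stable until it reaches a critical size. We find the exact law of the critical queue size, defined as the least initial backlog from which no job ever departs. Arrivals are Poisson of rate $\lambda$, failures are Poisson of rate $\mu$, and jobs have constant size $\beta$. The critical size is distributed as a sum of independent Bernoulli and geometric variables. In particular, the probability that the first job never completes is an explicit theta quotient, symmetric in $\lambda$ and $\mu$. We show that the entire law of this job's sojourn time is unchanged when the two rates are exchanged. Last, for fixed $\lambda,\mu$ and $\beta\to0$, we prove that the time of the last departure from an initially empty queue is asymptotically exponential, with mean asymptotic to
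$$\frac{\beta}{2\pi}\sqrt{\frac{\mu}{\lambda}}\;\exp\left(\frac{\pi^2+\log^2(\lambda/\mu)}{2(\lambda+\mu)\beta}\right).$$

## 1 Introduction

Communication and computing systems commonly recover from a failure by restarting the interrupted work. They also commonly divide their capacity equally among the jobs present. Together, the two mechanisms create a feedback loop. A longer queue slows every job, slower jobs are more likely to be interrupted, and interrupted jobs keep the queue long. Self-sustaining overloads of this general kind are known in practice as metastable failures [1, 6].

For a single job, restarts can turn light-tailed sizes into power law delays [4, 8, 13]. Jelenković and Skiani [12] studied their interaction with sharing. For the M/G/1 PS queue with availability periods of finite mean and job sizes at least $\beta>0$, they proved that departures eventually stop. Their key step is a lower bound on the probability that no job ever completes, starting from $n$ jobs. For Poisson failures it reads $1-O(e^{-cn})$, with $c>0$ unspecified. Their simulations show a long period of apparent stability, which ends when the queue reaches a critical size. Neither that size nor the length of the period is determined there.

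Two other lines of work are close to ours. Asmussen, Ivanovs and Rønn Nielsen [5] decide when a job completes almost surely under a deterministic time-varying failure rate or service speed, and derive logarithmic tail asymptotics. For the M/D/1 PS queue without failures, Egorova, Zwart and Boxma [7] analyze sojourn times through the Yule process. Van Leeuwaarden, Löpker and Janssen [16] use uniform spacings to show that the sojourn time of the first job in that queue is distributed as the time at which the age of a Poisson process first reaches $\beta$. In our terms, a job facing only arrivals is delayed exactly as a job facing only failures of the same rate.

In this paper, we ask for the law of the critical queue size. We take Poisson arrivals of rate $\lambda$, Poisson failures of rate $\mu$ and jobs of size $\beta$, and write $q=e^{-(\lambda+\mu)\beta}$. Our main contributions are as follows.

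First, Theorem 1 represents the critical queue size as a sum of independent Bernoulli and geometric variables. As a special case, the first job never completes with probability
$$\prod_{k\ge1}\frac{(1-q^k)^2}{\bigl(1+\frac{\lambda}{\mu}q^k\bigr)\bigl(1+\frac{\mu}{\lambda}q^k\bigr)}.$$
For Poisson failures and arbitrary job sizes at least $\beta$, the theorem also gives the optimal form of the bound in [12].

Second, this product is symmetric in $\lambda$ and $\mu$, although an arrival slows a job down and a failure erases its progress. Theorem 2 extends the symmetry to the joint law of the first job's sojourn time and the numbers of arrivals and failures that it sees. The identity of [16] is the boundary case in which one rate vanishes.

Third, Theorem 3 determines the law of the time of the last departure as the load $\rho=\lambda\beta$ tends to zero, with $\lambda/\mu$ and $\mu\beta$ bounded above. The relative error is $O(\rho\log(1/\rho))$, so the result includes the prefactor. From an engineering perspective, it says by how much smaller jobs postpone the instability at a fixed arrival rate.

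The paper is organized as follows. Section 2 contains the definitions. Section 3 treats the critical queue size, Section 4 the duality and Section 5 the last departure. Section 6 gives numerical examples and Section 7 concludes. One estimate is proved in the Appendix.

## 2 Definitions and Notation

Jobs of size $\beta>0$ arrive at a server of unit capacity according to a Poisson process of rate $\lambda>0$. The jobs present share the capacity equally. Failures occur at the points $T_1<T_2<\cdots$ of an independent Poisson process of rate $\mu>0$, and $T_0=0$. The intervals $(T_{j-1},T_j)$ are the *availability periods*. At a failure, every job present loses its accumulated service and restarts at once. A job with no accumulated service is called *fresh*.

Let $Z_t$ be the number of arrivals in $(0,t]$. If we start with $n$ fresh jobs, then until the first departure each job is served at rate $1/(n+Z_t)$, and no job is ahead of the initial ones. This leads to the following definition.

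**Definition 1.** The *critical queue size* is
$$Q^*\triangleq\min\Bigl\{n\ge1:\ \int_{T_{j-1}}^{T_j}\frac{dt}{n+Z_t}<\beta\ \text{ for all } j\ge1\Bigr\}.$$
Thus $h_n\triangleq\mathbb P[Q^*\le n]$ is the probability that no job ever completes, starting from $n$ fresh jobs.

**Definition 2.** Start with one fresh job. Its *sojourn time* $S\le\infty$ is the time at which it departs. The numbers of arrivals and failures in $(0,S)$ are $N_a$ and $N_f$.

**Definition 3.** Start with an empty queue. The *lifetime* $L$ is the time of the last departure, with $L=0$ if there is none.

Throughout, we write
$$\kappa=\lambda+\mu,\qquad p=\lambda/\kappa,\qquad \theta=\kappa\beta,\qquad q=e^{-\theta},\qquad \rho=\lambda\beta=p\theta,$$
$$\alpha_k=\frac{q^k}{1-p+pq^k}\quad(k\ge0),\qquad \gamma_k=\frac{q^k}{p(1-q^k)}\quad(k\ge1).$$
We use the standard notation $(z;q)_k=\prod_{i=0}^{k-1}(1-zq^i)$ and $(z,w;q)_k=(z;q)_k(w;q)_k$, and similarly for more arguments. A binomial variable with $l$ trials and success probability $q$ is denoted by $\mathrm{Bin}(l,q)$.

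## 3 M/D/1 PS Queue with Restarts

In this section, we first compute the transitions of the queue between failures in Proposition 1. We then obtain the law of $Q^*$ in Theorem 1 and apply it to general job sizes. No restriction is placed on $\lambda,\mu,\beta>0$.

### 3.1 The Critical Queue Size

Starting from $n$ fresh jobs, let $K(n,l)$ be the probability that the first failure precedes all departures and finds $l$ jobs. Clearly $K(n,l)=0$ for $l<n$. Put $G=\sum_{j\ge0}K^j$ and $d_n=G(n,n)$.

**Proposition 1.** *For $l\ge n\ge1$ and $z\in[0,1]$,*
$$K(n,l)=(1-p)\,p^{\,l-n}\,\mathbb P[\mathrm{Bin}(l,q)<n],\tag{3.1}$$
$$\sum_{l\ge n}K(n,l)z^l=\frac{1-p}{1-pz}\,(z^n-\hat z^{\,n}),\qquad \hat z=\frac{qz}{1-p(1-q)z}.\tag{3.2}$$
*The map $z\mapsto\hat z$ sends $\alpha_k$ to $\alpha_{k+1}$. Starting from $n$ fresh jobs, a departure precedes the first failure with probability $\alpha_1^n$. Moreover, $d_n\le\min(1/p,\,q^{-n})$, $h=Kh$, and $h_n\to1$.*

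*Proof.* Arrivals and failures together form a Poisson process of rate $\kappa$, whose points are independently arrivals with probability $p$. Exactly $l-n$ arrivals precede the first failure with probability $(1-p)p^{l-n}$. Given this, no job departs before the failure if and only if
$$\sum_{i=n}^lE_i/i<\theta,$$
where the $E_i$ are independent unit exponentials. By Rényi's representation [17], the sum is distributed as the $n$th largest of $l$ independent unit exponentials. It is less than $\theta$ when fewer than $n$ of them exceed $\theta$, which proves (3.1).

Next, let $Y$ be the index of the $n$th success in Bernoulli($q$) trials. Then $\mathbb P[\mathrm{Bin}(l,q)<n]=\mathbb P[Y>l]$, so the left side of (3.2) equals
$$(1-p)z^n\,\frac{1-\mathbb E(pz)^{Y-n}}{1-pz}.$$
Since $\mathbb Ew^{Y-n}=(q/(1-(1-q)w))^n$, we get (3.2). Substitution gives $\hat\alpha_k=\alpha_{k+1}$, and $z=\alpha_0=1$ gives $\sum_lK(n,l)=1-\alpha_1^n$.

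As $K$ is triangular,
$$d_n=\frac1{1-K(n,n)}=\frac1{p+(1-p)q^n}\le\min(1/p,\,q^{-n}).$$
The Markov property at failures gives $h=Kh$ and $G(n,l)\le d_l$. Decomposing according to the availability period that contains the first departure,
$$1-h_n=\sum_{l\ge n}G(n,l)\alpha_1^l\le\frac{\alpha_1^n}{p(1-\alpha_1)}\to0.\qquad\square$$

We now state our first main result.

**Theorem 1.** *Let $I_k,J_k$, $k\ge1$, be independent, with $I_k$ Bernoulli and $J_k$ geometric:*
$$\mathbb P[I_k=1]=\frac{(\lambda+\mu)q^k}{\lambda+\mu q^k},\qquad \mathbb P[J_k\ge j]=\left(\frac{(\lambda+\mu)q^k}{\mu+\lambda q^k}\right)^{j},\quad j\ge0.$$
*Then*
$$Q^*\overset{d}{=}1+\sum_{k\ge1}(I_k+J_k).$$
*Equivalently, for $0\le u<1$,*
$$H(u)\triangleq\sum_{n\ge1}h_nu^{n-1}=h_1\,\frac{\prod_{k\ge1}(1+\gamma_ku)}{\prod_{k\ge0}(1-\alpha_ku)},\tag{3.3}$$
*where*
$$h_1=\prod_{k\ge1}\frac{(1-q^k)^2}{\bigl(1+\frac{\lambda}{\mu}q^k\bigr)\bigl(1+\frac{\mu}{\lambda}q^k\bigr)}.\tag{3.4}$$

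*Proof.* For $w\ne1$,
$$\sum_{n=1}^lw^{n-1}\mathbb P[\mathrm{Bin}(l,q)<n]=\mathbb E\,\frac{w^{\mathrm{Bin}(l,q)}-w^l}{1-w}=\frac{(1-q+qw)^l-w^l}{1-w}.$$
Let $u\in[0,1)$, $u\ne p$, and put $u_k=p+q^k(u-p)$. Multiply $h_n=(Kh)_n$ by $u^{n-1}$ and sum over $n$. By (3.1) and the last display with $w=u/p$,
$$H(u)=(1-p)\sum_{l\ge1}h_l\,\frac{u_1^l-u^l}{p-u}=(1-p)\,\frac{u_1H(u_1)-uH(u)}{p-u}.$$
This rearranges to $p(1-u)H(u)=(1-p)u_1H(u_1)$.

By Proposition 1, $Q^*$ is a.s. finite. Its generating function $g(u)=\mathbb Eu^{Q^*-1}$ is therefore continuous on $[0,1]$, with $g(1)=1$ and $g(u)=(1-u)H(u)$ for $u<1$. Hence, for all $u\in[0,1]$,
$$g(u)=f(u_1)\,g(u_1),\qquad f(u)\triangleq\frac{(1-p)u}{p(1-u)}.\tag{3.5}$$
Since $u_k\to p$ and $f(u_k)=1+O(q^k)$, iteration gives $g(u)=g(p)\prod_{k\ge1}f(u_k)$. Dividing by the same identity at $u=1$, we obtain
$$g(u)=\prod_{k\ge1}\frac{p(1-q^k)+q^ku}{p(1-q^k)+q^k}\cdot\frac{1-\alpha_k}{1-\alpha_ku}.$$
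The two factors are $\mathbb Eu^{I_k}$ and $\mathbb Eu^{J_k}$. Setting $u=0$ gives (3.4), and (3.3) follows. $\square$

**Remark 1.** The mean critical size is
$$\mathbb EQ^*=1+\sum_{k\ge1}\Bigl(\frac{\kappa q^k}{\lambda+\mu q^k}+\frac{\kappa q^k}{\mu(1-q^k)}\Bigr).$$
Exchanging $\lambda$ and $\mu$ exchanges $\mathbb P[I_k=0]$ with $\mathbb P[J_k=0]$, and so preserves $h_1$.

The product (3.4) converges slowly when jobs are small. The next corollary gives an equivalent expression suited to that case. Define the $\theta$-periodic function
$$\Theta_\theta(x)\triangleq\prod_{k\ge1}\bigl(1-e^{-4\pi^2k/\theta}\bigr)^{-3}\sum_{m\in\mathbb Z}(-1)^me^{-2\pi^2m^2/\theta}\cos\frac{2\pi mx}{\theta}.$$
As $\theta\to0$, it equals $1+O(e^{-2\pi^2/\theta})$, uniformly in $x$.

**Corollary 1.** *For all $\lambda,\mu,\beta>0$,*
$$\frac1{h_1}=\frac{\beta\sqrt{\lambda\mu}}{2\pi}\,\exp\left(\frac{\pi^2+\log^2(\lambda/\mu)}{2(\lambda+\mu)\beta}\right)\Theta_\theta\bigl(\log(\lambda/\mu)\bigr).\tag{3.6}$$

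*Proof.* Put $z=e^x=\lambda/\mu$. Jacobi's triple product [9] states that $(q,-z,-q/z;q)_\infty=\sum_{j\in\mathbb Z}z^jq^{j(j-1)/2}$. Thus (3.4) becomes
$$\frac1{h_1}=\frac{\sqrt z}{1+z}\cdot\frac{\sum_{j\in\mathbb Z}e^{x(j-1/2)-\theta(j-1/2)^2/2}}{q^{1/8}(q;q)_\infty^3}.$$
By Poisson summation, the sum equals
$$\sqrt{2\pi/\theta}\;e^{x^2/(2\theta)}\sum_{m\in\mathbb Z}(-1)^me^{-2\pi^2m^2/\theta}\cos(2\pi mx/\theta).$$
The transformation law of Dedekind's eta function [3, Ch. 3] reads
$$q^{1/24}(q;q)_\infty=\sqrt{2\pi/\theta}\;e^{-\pi^2/(6\theta)}\prod_{k\ge1}(1-e^{-4\pi^2k/\theta}).$$
Combining these with $\theta\sqrt z/(1+z)=\beta\sqrt{\lambda\mu}$ proves (3.6). $\square$

**Remark 2.** Up to the factor $(q;q)_\infty$, (3.4) is the Andrews–Garvan generating function for the crank of a partition [2], evaluated at $-\lambda/\mu$. An analogous link between gap probabilities, partitions and metastability appears in bootstrap percolation [11].

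### 3.2 Extension to General Job Sizes

The following is the optimal form of Proposition 1 of [12] for Poisson failures.

**Corollary 2.** *Consider the M/G/1 PS queue with Poisson failures and $n$ fresh jobs at time $0$. If all job sizes are at least $\beta$, then*
$$\mathbb P[\text{no job ever completes}]\ \ge\ h_n\ \ge\ 1-\frac{\alpha_1^n}{p(1-q)}.\tag{3.7}$$
*The first inequality is an equality if some initial job has size $\beta$. Moreover, $1-h_n\sim\alpha_1^n/(p(1-q))$ as $n\to\infty$.*

*Proof.* Before the first departure, the service rates do not depend on the job sizes. On $\{Q^*\le n\}$ no job ever accumulates service $\beta$, so none departs. If $Q^*>n$ and an initial job has size $\beta$, then some job departs.

Next, let $X=\sum_{k\ge1}I_k+\sum_{k\ge2}J_k$. Conditioning on $X$,
$$\alpha_1^{-n}(1-h_n)=\alpha_1^{-n}\,\mathbb P[J_1\ge n-X]=\mathbb E\min(\alpha_1^{-n},\alpha_1^{-X})\ \uparrow\ \mathbb E\alpha_1^{-X}.$$
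By (3.5),
$$\mathbb Eu^X=g(u)\,\frac{1-\alpha_1u}{1-\alpha_1}=\frac{u_1g(u_1)}{p(1-q)}.$$
The outer expressions are power series in $u$ with nonnegative coefficients, so they agree at $u=1/\alpha_1$ as well. There $u_1=1$, and hence $\mathbb E\alpha_1^{-X}=1/(p(1-q))$. $\square$

## 4 Transient Behavior: Exchanging Arrivals and Failures

We saw that $\mathbb P[S=\infty]=h_1$ is symmetric in $\lambda$ and $\mu$. In this section, we prove that the whole law of $S$ is symmetric. We use the series
$${}_3\phi_2(A,B,C;D,E;r,w)=\sum_{j\ge0}\frac{(A,B,C;r)_j}{(r,D,E;r)_j}\,w^j$$
and Hall's transformation [9, (III.10)]. For $w=DE/(ABC)$, with $|r|,|w|,|B|<1$ and nonvanishing denominators, it states that
$${}_3\phi_2(A,B,C;D,E;r,w)=\frac{\bigl(B,\frac{DE}{AB},\frac{DE}{BC};r\bigr)_\infty}{(D,E,w;r)_\infty}\;{}_3\phi_2\Bigl(\frac DB,\frac EB,w;\frac{DE}{AB},\frac{DE}{BC};r,B\Bigr).\tag{4.1}$$

**Theorem 2.** *For $s\ge0$ and $\xi,\eta\in(0,1]$, put*
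$$a=\frac{\lambda\xi}{\kappa+s-\lambda\xi},\qquad b=\frac{\mu\eta}{\kappa+s-\mu\eta},\qquad r=e^{-(\kappa+s)\beta}.$$
*Then*
$$\mathbb E\bigl[e^{-sS}\xi^{N_a}\eta^{N_f};S<\infty\bigr]=\frac{(r,abr;r)_\infty}{(-ar,-br;r)_\infty}\sum_{k\ge1}\frac{(abr;r)_{k-1}\,(-a,-b;r)_k}{(r;r)_{k-1}\,(abr;r)_k^2}\,r^k.\tag{4.2}$$
*Consequently, $(S,N_a,N_f)$ under arrival rate $\lambda$ and failure rate $\mu$ has the same law as $(S,N_f,N_a)$ under arrival rate $\mu$ and failure rate $\lambda$.*

*Proof.* Assume first that $s\ge\mu$, and set $x=\lambda\xi/(\kappa+s)$ and $y=\mu\eta/(\kappa+s)$. Then $a=x/(1-x)$ and $b=y/(1-y)$. Since $y<1/2$ and $x+y<1$, we have $b<1$ and $ab<1$.

Label the points of a Poisson process of rate $\kappa+s$ independently as arrivals, failures or killings, with probabilities $x$, $y$ and $1-x-y$. Let $\varphi_n$ be the probability, starting from $n$ fresh jobs, that a departure precedes the first killing. By Poisson thinning, $\varphi_1$ is the left side of (4.2).

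If failures and killings are merged, Proposition 1 applies with $(p,q)$ replaced by $(x,r)$. Let $K'$ be the resulting kernel. The numbers $\alpha_k$ become
$$z_k=\frac{(1+a)r^k}{1+ar^k}.$$
Conditioning on the first point that is not an arrival gives
$$\varphi_n=z_1^n+\frac{y}{1-x}\sum_lK'(n,l)\varphi_l.\tag{4.3}$$
As $y/(1-x)<1$, this equation has only one bounded solution. Furthermore, (3.2) gives
$$\frac{y}{1-x}\sum_lK'(n,l)z_k^l=\frac{b(1+ar^k)}{1+b}\,(z_k^n-z_{k+1}^n).$$
Hence $\sum_{k\ge1}c_kz_k^n$ solves (4.3) provided that $\sum|c_k|<\infty$ and
$$(1-abr)c_1=1+b,\qquad(1-abr^{k+1})c_{k+1}=-b(1+ar^k)c_k.$$
The solution of this recursion is
$$c_k=(1+b)(-b)^{k-1}\frac{(-ar;r)_{k-1}}{(abr;r)_k},$$
which is absolutely summable because $b<1$. Taking $n=1$, we find
$$\varphi_1=\frac{(1+a)(1+b)r}{(1+ar)(1-abr)}\;{}_3\phi_2(-ar,r,-ar;\,abr^2,-ar^2;\,r,-br).$$
Now (4.1) applies, with $B=r$ and $w=-br$, and yields
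$$\varphi_1=\frac{(1+a)(1+b)r}{1-abr}\cdot\frac{(r,abr^2;r)_\infty}{(-ar,-br;r)_\infty}\sum_{j\ge0}\frac{(abr,-ar,-br;r)_j}{(r;r)_j\,(abr^2;r)_j^2}\,r^j.$$
This is (4.2), with $k=j+1$.

For complex $s$ with $\operatorname{Re}s\ge0$, we have $|r|\le q$, $|a|\le\lambda/\mu$ and $|b|\le\mu/\lambda$. The series and products in (4.2) therefore converge uniformly. After multiplication by $(-ar,-br;r)_\infty$, both sides are analytic in the open half-plane and continuous on its closure. So (4.2) extends to all $s\ge0$.

Last, exchanging $(\lambda,\xi)$ with $(\mu,\eta)$ exchanges $a$ with $b$ and fixes $r$, which leaves (4.2) unchanged. The transform determines the law on $\{S<\infty\}$, and on the complement all three variables are infinite. $\square$

The duality has a version with no rates in it. Drop $k$ red and $j$ blue points independently and uniformly on $[0,1]$, and let $R(t)$ count the red points in $[0,t]$. The blue points cut $[0,1]$ into $j+1$ intervals. Let $M_{k,j}$ be the largest integral of $1/(1+R(t))$ over one of these intervals.

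**Corollary 3.** *For all $k,j\ge0$, $M_{k,j}\overset d=M_{j,k}$.*

*Proof.* Conditioning on the numbers of arrivals and failures in $[0,1]$,
$$e^{\lambda+\mu}\,\mathbb P[S>1]=\sum_{k,j\ge0}\frac{\lambda^k\mu^j}{k!\,j!}\,\mathbb P[M_{k,j}<\beta].$$
The left side is symmetric by Theorem 2, and we compare coefficients. $\square$

**Remark 3.** For $j=0$, this is the classical identity between the largest uniform spacing and the sum of the spacings weighted by $1,\frac12,\frac13,\dots$. That case corresponds to the result of [16].

## 5 Lifetime of the Queue

The queue stops serving jobs during its first infinite busy period. A busy period has no departure at all with probability $h_1$, but it can also become infinite after some departures. In this section, we show that the second possibility is negligible at low load, even relative to the very small number $h_1$. The exponential law then follows from the usual regenerative argument for rare events [14].

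Starting from $n$ fresh jobs, let $\tilde K(n,m)$ be the probability that the first failure occurs after a departure but before the queue empties, and finds $m$ jobs. The following estimate is proved in the Appendix.

**Proposition 2.** *If $\delta>0$ and $(1+\delta)\rho<1$, then*
$$(\tilde Kh)_n\le\frac{\mu\beta\rho\,n}{1-\rho}\Bigl(1+\frac1\delta\Bigr)^nH\bigl((1+\delta)\rho\bigr).$$

**Theorem 3.** *For every $C_0>0$ there are $C,\rho_0>0$ with the following property. If $\lambda\le C_0\mu$, $\mu\beta\le C_0$ and $\rho\le\rho_0$, then there is a unit exponential variable $\mathcal E$, on the same probability space as the queue, such that*
$$\mathbb E\,\bigl|\lambda h_1L-\mathcal E\bigr|\le C\rho\log(1/\rho).$$

*Proof.* All constants depend only on $C_0$, the constant $C$ may change between lines, and $\rho$ is taken sufficiently small. Write $\ell=\log(1/\rho)$.

*Step 1: Consequences of Theorem 1.* The assumptions bound $1-p$ away from zero and give $\rho\le\theta\le C$. Thus, for some $c>0$,
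$$1-\alpha_1\ge(1-p)(1-q)\ge c\theta.$$
Proposition 1 and (3.7) now yield
$$d_n\le\min(C^n,\,C/\rho),\qquad 1-h_n\le C\rho^{-1}e^{-c\theta n}.\tag{5.1}$$

Put $M=\ell/\theta$, which tends to infinity uniformly as $\rho\to0$, and let
$$n_1=\lceil M^{2/3}\rceil,\qquad n_2=\lceil3M/c\rceil.$$
For $k\le n_1$ we have $k\rho\le2\ell^{2/3}\rho^{1/3}$ and $k\theta\le C\ell^{2/3}$. Therefore
$$1/\gamma_k=p(e^{k\theta}-1)\le k\rho e^{k\theta}\le\rho^{1/4}.$$
By (3.3), $h_n\ge h_1\gamma_1\cdots\gamma_{n-1}$. Since $h_n$ increases with $n$, it follows that
$$h_1/h_n\le\rho^{(\min(n,n_1)-1)/4}\qquad\text{for all }n\ge1.\tag{5.2}$$

Next, observe that
$$\rho\sum_{k\ge1}\gamma_k=\sum_{k\ge1}\frac{\theta}{e^{k\theta}-1}\le1+\log\frac1{1-q},\qquad\rho\sum_{k\ge0}\alpha_k\le\frac{\rho}{(1-p)(1-q)}\le C.$$
So (3.3) gives $H(v\rho)\le h_1(C/\theta)^v$ whenever $0\le v\rho\le1/2$. For $n\le n_2$, we apply Proposition 2 with $\delta=\sqrt n/\ell$. Here $(1+\delta)\rho\le1/2$ because $n_2=O(\ell/\rho)$. Using $\mu\beta\le\theta$ and $(C/\theta)^\delta\le\rho^{-2\delta}=e^{2\sqrt n}$, we obtain
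$$(\tilde Kh)_n\le C\rho\,n\,(1+\ell/\sqrt n)^n\,e^{2\sqrt n}\,h_1,\qquad n\le n_2.\tag{5.3}$$

*Step 2: A bound on the effect of departures.* We claim that
$$\varepsilon\triangleq\sum_{n\ge1}d_n\frac{(\tilde Kh)_n}{h_n}\le C\rho\ell.\tag{5.4}$$
For $n\le n_1$, (5.1)–(5.3) bound the $n$th term by $\rho(C\ell)^n\rho^{(n-1)/4}$. These terms sum to $O(\rho\ell)$.

For $n_1<n\le n_2$, we use $d_n\le C/\rho$ and $(1+\ell/\sqrt n)^n\le e^{\ell\sqrt n}$. These terms sum to at most
$$Cn_2^2\exp\bigl((\ell+2)\sqrt{n_2}-\ell(n_1-1)/4\bigr).$$
This is at most $\rho$, since $\sqrt{n_2}=O(M^{1/2})$, $n_1\ge M^{2/3}$ and $M\to\infty$.

For $n>n_2$, note that $\alpha_1^{n_2}\le e^{-c\theta n_2}\le\rho^3$. Hence $h_n\ge1/2$ by (5.1), while $(\tilde Kh)_n\le\alpha_1^n$ by Proposition 1. As $d_n\le1/p$, these terms sum to at most $2\rho^3/(cp\theta)=O(\rho^2)$. This proves (5.4).

*Step 3: The probability of an infinite busy period.* Call this probability $\bar h$. Since failures are Poisson, we may count the first availability period of a busy period from the arrival that starts it. The queue sizes at the beginnings of its availability periods then form a Markov chain, started at $1$, with substochastic kernel $K+\tilde K$.

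From every state, there is probability at least $h_1>0$ of no further departure. So a.s. only finitely many of these periods contain a departure. Decomposing according to their number,
$$\bar h=\sum_{i\ge0}\bigl((G\tilde K)^ih\bigr)_1.\tag{5.5}$$
Now, $G(m,n)/d_n$ is the probability that the chain started at $m$ visits $n$ before any departure. Therefore
$$G(m,n)\,h_n\le d_n\,h_m.\tag{5.6}$$
By (5.4) and (5.6), $G\tilde Kh\le\varepsilon h$. Hence (5.5) gives
$$h_1\le\bar h\le\frac{h_1}{1-\varepsilon}.\tag{5.7}$$

*Step 4: Time spent in a busy period.* Let $W$ be the time from the start of a busy period to its last departure, with $W=0$ if it has none. By (5.5)–(5.7), the expected number of its availability periods that begin with $n$ jobs is
$$\sum_{i\ge0}\bigl((G\tilde K)^iG\bigr)(1,n)\le\frac{d_n\bar h}{h_n}\le\frac{2d_nh_1}{h_n}.$$
Such a period contributes at most $V_n$ to $W$, where $V_n$ is the busy period that the same $n$ jobs and the same arrivals would generate without failures. The standard M/D/1 formula $\mathbb EV_1^2=\beta^2/(1-\rho)^3$ gives $\mathbb EV_n^2\le Cn^2\beta^2$. Moreover, the contribution is zero unless some departure follows the start of the period, which has probability $1-h_n$. By the Cauchy–Schwarz inequality,
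$$\mathbb EW\le C\beta\sum_{n\ge1}n\,d_n\,\frac{h_1}{h_n}\,(1-h_n)^{1/2}.$$
By (5.1) and (5.2), the terms with $n\le n_1$ sum to $O(1)$. The others sum to at most
$$C\rho^{(n_1-1)/4-3/2}\sum_nne^{-c\theta n/2}\le C\rho^{(n_1-1)/4-7/2}=O(1).$$
Thus $\lambda\,\mathbb EW\le C\rho$.

*Step 5: Regeneration.* The queue alternates between independent exponential idle periods $U_i$ of rate $\lambda$ and i.i.d. busy periods, up to the first infinite busy period. Its index $\nu$ is geometric with mean $1/\bar h$ and is independent of the $U_i$. So, with $U=\sum_{i\le\nu}U_i$, the variable $\mathcal E=\lambda\bar hU$ is unit exponential.

If $W_i$ is the value of $W$ in the $i$th busy period, then $|L-U|\le U_\nu+\sum_{i\le\nu}W_i$. Wald's identity and (5.7) give
$$\mathbb E|\lambda h_1L-\mathcal E|\le\lambda h_1\Bigl(\frac1\lambda+\frac{\mathbb EW}{\bar h}\Bigr)+1-\frac{h_1}{\bar h}\le h_1+\lambda\,\mathbb EW+\varepsilon.$$
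Finally, $h_1\le h_1/h_2\le1/\gamma_1\le C\rho$, and Steps 2 and 4 complete the proof. $\square$

**Corollary 4.** *In each of the following limits, $L/\mathbb EL$ converges in law to a unit exponential variable.*

*(i) For fixed $\lambda,\mu$ and $\beta\to0$,*
$$\mathbb EL=\Bigl(1+O\bigl(\beta\log\tfrac1\beta\bigr)\Bigr)\,\frac{\beta}{2\pi}\sqrt{\frac\mu\lambda}\;\exp\left(\frac{\pi^2+\log^2(\lambda/\mu)}{2(\lambda+\mu)\beta}\right).$$

*(ii) For fixed $\mu,\beta$ and $\lambda\to0$,*
$$\mathbb EL\sim\frac{\beta}{2\pi}\sqrt{\frac\mu\lambda}\;\exp\left(\frac{\pi^2+\log^2(\lambda/\mu)}{2\mu\beta}\right)\Theta_{\mu\beta}\bigl(\log(\lambda/\mu)\bigr).$$

*Proof.* Combine Theorem 3 with (3.6). In (i), $\Theta_\theta=1+O(e^{-2\pi^2/\theta})$. In (ii), put $x=\log(\lambda/\mu)$ and note that $(1+x^2)\,|1/\theta-1/(\mu\beta)|\to0$. The function $\Theta_\theta(x)$ is jointly continuous in $\theta$ and $x/\theta$ modulo $1$, and it is positive by (3.6). We may therefore replace $\theta$ by $\mu\beta$. $\square$

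**Remark 4.** The last factor in (ii) is a nonconstant periodic function of $\log\lambda$, so it has no limit in light traffic.

## 6 Numerical Examples

The figures in this section are evaluations of our formulas, not simulations.

**Example 1.** *Equal rates.* For $\lambda=\mu$, (3.4) becomes $h_1=\prod_{k\ge1}\tanh^2(k\rho)$. At $\rho=1/2$ this is $0.09038$, and (3.6) without the factor $\Theta_\theta$ gives $4\pi e^{-\pi^2/2}\approx0.09038$ as well. This system is stable under first-come-first-serve, whose stability condition is $\lambda(e^{\mu\beta}-1)/\mu<1$ [12]. Under PS, it has a 9% chance of never serving a single job.

**Example 2.** *A check of the duality.* Multiplying $M_{2,1}$ and $M_{1,2}$ by an independent Gamma(4) variable turns the spacings into independent unit exponentials. Write $F_{nl}=\mathbb P[\mathrm{Bin}(l,q)<n]$. Averaging over the three orders of the colours, the two distribution functions at $\theta$ are
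$$\tfrac13(F_{11}F_{13}+F_{12}F_{23}+F_{13}F_{33})\quad\text{and}\quad\tfrac13F_{12}(F_{22}^2+F_{11}F_{22}+F_{11}^2).$$
Both equal $(1-q)^4(3+3q+q^2)/3$.

**Example 3.** *Small jobs.* For $\lambda=\mu=1$ and $\beta=0.2,\ 0.1,\ 0.05$, the leading term in Corollary 4(i) is about $7\times10^3$, $8\times10^8$ and $2\times10^{19}$, respectively. For the parameters $\lambda=0.1$, $\mu=0.05$, $\beta=1$ quoted in Example 1 of [12], it is about $10^{14}$, far above the saturation time $10^6$ reported there. Our result is asymptotic, and we have not reconciled the two figures.

## 7 Concluding Remarks

With Poisson arrivals, Poisson failures and constant job sizes, the critical queue size and the sojourn time of the first job have explicit laws for all parameter values. The second law does not distinguish the arrival rate from the failure rate. At low load, under the conditions of Theorem 3, the same formulas give the lifetime of the queue together with its prefactor.

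Two questions remain open. Our proof of the duality is analytic, and we do not know a transformation of sample paths that exchanges arrivals with failures. We also have no closed form for the probability of an infinite busy period at a general load.

## Appendix

*Proof of Proposition 2.* Consider the queue without failures, started from $n$ fresh jobs and stopped when it empties. Let $Y_v$ be its size when the cumulative service per job equals $v$. Under this standard time change [10], $Y$ is a branching process with $n$ newborn ancestors, in which each individual lives for time $\beta$ and gives birth at rate $\lambda$. Real time elapses at rate $Y_v$, and the first departure occurs at $v=\beta$. The first failure is independent of this process and has density at most $\mu$. Hence
$$\tilde K(n,m)\le\mu m\int_\beta^\infty\mathbb P_n[Y_v=m]\,dv,\tag{A.1}$$
where the subscript is the number of ancestors.

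Let $\sigma_v=\mathbb P_1[Y_v>0]$. An individual alive at a time $v>j\beta$ belongs to generation $j$ or later, and generation $j$ has mean size $\rho^j$. Therefore
$$\sigma_v\le\rho\quad(v>\beta),\qquad\int_\beta^\infty\sigma_v\,dv\le\frac{\beta\rho}{1-\rho}.\tag{A.2}$$

We use the following result from Lambert [15, Section 5]. With one ancestor, and conditionally on $Y_v>0$, the variable $Y_v$ is geometric on $\{1,2,\dots\}$ with success probability $1/w(v)$. Here $w$ is the increasing scale function with Laplace transform $1/(s-\lambda(1-e^{-\beta s}))$. Since $w(\infty)=1/(1-\rho)$, we have $1-1/w(v)\le\rho$, and so
$$\mathbb P_1[Y_v=m]\le\sigma_v\rho^{m-1},\qquad m\ge1.$$

Now sum over the number $j$ of ancestors with living descendants and over the sizes of their families. For $v>\beta$, (A.2) and Vandermonde's identity give
$$\mathbb P_n[Y_v=m]\le\sum_{j\ge1}\binom nj\binom{m-1}{j-1}\sigma_v^j\rho^{m-j}\le\sigma_v\,\rho^{m-1}\binom{n+m-1}{m}.$$
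Substituting in (A.1), and using $m\binom{n+m-1}{m}=n\binom{n+m-1}{n}$,
$$\tilde K(n,m)\le\frac{\mu\beta\rho\,n}{1-\rho}\binom{n+m-1}{n}\rho^{m-1}.$$
By the binomial theorem, $\binom{n+m-1}{n}\le(1+1/\delta)^n(1+\delta)^{m-1}$. Multiplying by $h_m$ and summing over $m\ge1$ finishes the proof. $\square$
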